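# When is it safe not to combine? The instability threshold in longitudinal model selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Yang (2012) recommend reporting the selected model when a bootstrap instability index is at most 0.5, and considering model combining only otherwise. We determine what such a rule costs. Consider AIC selection among $K$ linear mean models with Gaussian errors of known covariance. Compute the index from $B$ perturbations of the observed responses, and apply an explicit combining step when it exceeds $\alpha\le 1/2$. Over problems whose best model has risk at most $R\ge1$, the worst-case excess risk has exact order
$$\log K+\min\{(1/2-\alpha+B^{-1/2})^{-1},\sqrt R\}.$$
Thus every fixed threshold below one half is minimax rate optimal, while at one half the worst case deteriorates as $B$ grows. If the resamples are drawn from the selected model, as originally proposed, then for large $R$ no fixed positive threshold improves on the worst-case order of AIC alone. For fixed candidates with bounded residuals, we also prove an upper bound that needs no knowledge of the covariance.

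**Keywords:** Longitudinal data; Model combining; Model selection diagnostics; Data perturbation; Oracle inequality; Excess degrees of freedom

## 1 Introduction

A single model for longitudinal data is easier to interpret than a weighted average of models, but it may be less accurate. Liu and Yang (2012) offer a compromise. They rerun the selection on bootstrap samples and record the fraction, called BIS, in which the original choice is not repeated. If BIS is at most 0.5, the selected model is used. Otherwise further diagnostics are examined, and the models may be combined. The cutoff is based on numerical experience, and their risk bounds concern the combined estimator alone.

Combining itself is well understood. For $K$ Gaussian linear models with known variance, exponential weighting (Leung and Barron, 2006) and $Q$-aggregation (Dai *et al.*, 2014; Bellec, 2018) have risk within $C\log K$ of the best candidate, and this order is optimal. See Peng (2026) and Høgsgaard *et al.* (2026) for recent advances on convex aggregation and on random designs. Selection cannot attain the optimal order (Juditsky *et al.*, 2008), although mixtures of two candidates can (Audibert, 2007; Gaïffas and Lecué, 2011). These guarantees do not cover an analyst who discards the combination whenever the selection looks stable.

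The study of instability goes back at least to Breiman (1996). Selection diagnostics, and empirical rules for when to average, are developed by Yuan and Yang (2005), Nan and Yang (2014) and Chen *et al.* (2018). Recent theory shows how resampling makes selection more reproducible (Huggins and Miller, 2023; Adrian *et al.*, 2024; Sun and Melikechi, 2026). We know of no sharp oracle inequality for a rule that keeps the selected model whenever a resampling diagnostic accepts it.

This paper has two aims. The first is to identify what a low instability value certifies. In the Gaussian model with known covariance, we bound the excess risk of AIC by the optimal $\log K$ term, the variability of the fit *on unstable samples only*, and a threshold term that does not depend on $K$. The second is to find the exact worst-case order of the excess risk of diagnosing first and combining afterwards. The answer supports the idea of Liu and Yang, with two changes: the resamples should be centered at the data, and the threshold should lie below one half.

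Section 2 gives the setting and Section 3 the procedure. The main results are in Section 4. Section 5 treats unknown covariance, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem setup

For independent subjects $i=1,\dots,m$, let
$$Y_i=f(X_i)+e_i,\qquad e_i\sim N(0,V_i).$$
Until Section 5, the predictors are fixed and the positive definite matrices $V_i$ are known. Cluster sizes may differ. The loss is that of Liu and Yang,
$$\sum_i\{\widehat f(X_i)-f(X_i)\}^TV_i^{-1}\{\widehat f(X_i)-f(X_i)\}.$$
Multiplying each $Y_i$ by $V_i^{-1/2}$ and stacking gives
$$Y=\mu+\xi,\qquad \xi\sim N(0,I_N),$$
with loss $|\widehat\mu-\mu|^2$.

There are $K\ge2$ linear models, none of which need be correct. Model $k$ has dimension $p_k$, orthogonal projection $H_k$ and generalized least squares fit $\widehat\mu_k=H_kY$. Put
$$L_k=|\widehat\mu_k-\mu|^2,\qquad R_{\min}=\min_kEL_k,\qquad d_{jk}=|\widehat\mu_j-\widehat\mu_k|.$$
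The *regret* of an estimator is its risk minus $R_{\min}$. Losses are summed over subjects, so $R_{\min}$ is typically of order $m$ when all models are misspecified.

Let $s(y)$ be the smallest index minimizing the AIC value
$$A_k(y)=|y-H_ky|^2+2p_k.$$
The selected model is $\widehat k=s(Y)$.

## 3 Model selection diagnostics and the decision to combine

### 3.1 Two instability indices

Let $g\sim N(0,I_N)$ be independent of $Y$. Write $E^*$ and $\Pr^*$ for operations conditional on the data.

The *model-based* index is the BIS of Liu and Yang. It is the frequency with which $s(\widehat\mu_{\widehat k}+g)\ne\widehat k$.

The *perturbation* index adds noise to the observed responses. Fix $0<\tau<1$ and set
$$k^*=s(Y+\tau g),\qquad \pi_k={\Pr}^*(k^*=k),\qquad \beta=1-\pi_{\widehat k}.$$
On the original scale, this adds $N(0,\tau^2V_i)$ noise to subject $i$. Liu and Yang use this scheme to measure instability in estimation, and Nan and Yang (2014) use perturbation to assess variable selection.

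The index $\beta$ counts changes of model. Their size is measured by
$$D^2=E^*d_{k^*\widehat k}^2 .$$

### 3.2 The procedure

Choose a threshold $0\le\alpha\le1/2$ and a number of resamples $B$. Let $\lambda=(1-\tau^2)/2$.

1. Select $\widehat k=s(Y)$.
2. Draw independent copies $g_1,\dots,g_B$ of $g$, and select $k_b=s(Y+\tau g_b)$.
3. Let $\widehat\beta$ be the fraction of $b$ with $k_b\ne\widehat k$. If $\widehat\beta\le\alpha$, report $\widehat\mu_{\widehat k}$.
4. Otherwise, report
$$\widetilde\mu=(1-\lambda)\widehat\mu_{\widehat k}+\frac\lambda B\sum_{b=1}^B\widehat\mu_{k_b}.$$

Denote the result by $\widehat\mu_{\alpha,B}$. We allow $B=\infty$, replacing averages by $E^*$.

All fits in Step 4 use the original data. That step shrinks the bootstrap weights of Buckland *et al.* (1997) toward the selected model. The performance of the procedure is governed by
$$\delta=\tfrac12-\alpha+B^{-1/2}.\tag{1}$$

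## 4 Theoretical results

We use $1/0=\infty$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\tau$.

### 4.1 What the diagnostic certifies

**Theorem 1** *For every $\theta>0$ there is a constant $C_\theta$, depending only on $\theta$ and $\tau$, such that for $0\le\epsilon\le1/2$,*
$$EL_{\widehat k}\le R_{\min}+\theta E\big[D^2\,1\{\beta>\tfrac12-\epsilon\}\big]+C_\theta\big\{\log K+\min(1/\epsilon,\sqrt{R_{\min}})\big\}.$$

The theorem concerns AIC itself. For fixed $\epsilon>0$, any regret beyond order $\log K$ must be accounted for by samples that the diagnostic flags. A sample with $\beta\le1/2-\epsilon$ contributes nothing to the middle term, however large its $D^2$.

The proof bounds the excess degrees of freedom of selection, in the sense of Tibshirani and Rosset (2019). Combining recovers a fixed multiple of $D^2$ on the flagged samples, which gives the next result.

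**Theorem 2** *For every list of $K$ linear models, every $\mu$, every $0\le\alpha\le1/2$ and $1\le B\le\infty$,*
$$E|\widehat\mu_{\alpha,B}-\mu|^2\le R_{\min}+C\big\{\log K+\min(1/\delta,\sqrt{R_{\min}})\big\}.$$

The leading constant is one, and no data splitting is used. The price of the diagnostic is added to $\log K$ rather than multiplied by it.

### 4.2 Sharpness

Let $\mathcal R_{\alpha,B}(K,R)$ be the supremum of the regret of $\widehat\mu_{\alpha,B}$ over all $N$, all lists of at most $K$ models, and all $\mu$ with $R_{\min}\le R$.

**Theorem 3** *For $K\ge2$, $R\ge1$, $0\le\alpha\le1/2$ and $1\le B\le\infty$,*
$$c\{\log K+\min(1/\delta,\sqrt R)\}\le\mathcal R_{\alpha,B}(K,R)\le C\{\log K+\min(1/\delta,\sqrt R)\}.$$
*The lower bound holds whatever estimator is used in Step 4. Its $\log K$ term holds for all estimators.*

The procedure is therefore minimax rate optimal, uniformly in $R$, exactly when $\delta$ is at least of order $1/\log K$. At $\alpha=1/2$, the worst-case regret has order $\log K+\min(\sqrt B,\sqrt R)$. In that case it is the Monte Carlo error of the index that protects the analyst.

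The lower bound uses two predictors of nearly equal strength $a$. In this example, any rule that leaves the AIC choice with probability $q$ has regret at least $0.3a-3-2a^2q$. A guarantee of order $1/\delta$ thus forces $q$ to be at least of order $\delta$ for some $a$ of order $1/\delta$. Our procedure has $q\le12\delta+\Phi(1-a)$, where $\Phi$ is the standard normal distribution function. So, for small $\delta$, no other diagnostic with the same guarantee can combine less often in order there.

By comparison, $Q$-aggregation of two models returns a single one only when their AIC values differ by at least $d_{12}^2/2$. In the same example, it combines with probability tending to one as $a\to\infty$.

### 4.3 Resampling from the selected model

**Theorem 4** *Let $0<\alpha<1$, $1\le B\le\infty$ and $J=\lfloor\log_2K\rfloor$. There is an absolute constant $C_0$ such that, if $R\ge C_0J\log(eJ/\alpha)$, the following holds for some problem with at most $K$ models and $R_{\min}\le R$. Every estimator that equals $\widehat\mu_{\widehat k}$ whenever the model-based index is at most $\alpha$ has regret at least $0.2\sqrt{JR}$.*

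AIC alone has regret at most $C(\sqrt{R_{\min}\log K}+\log K)$, a standard bound that also follows from Lemma 1. The model-based index therefore brings no improvement in worst-case order. Its resamples treat the winner as true, so they erase the evidence for a competitor that fits equally well in a different direction.

The table summarizes the results for $R=m$, with $m$ large enough for Theorem 4.

| Rule | Worst-case regret per subject |
|---|---|
| AIC alone | $\sqrt{(\log K)/m}$ |
| Model-based index, fixed $\alpha>0$ | at least $\sqrt{(\log K)/m}$ |
| Perturbation index, $\alpha=1/2$, $B=\infty$ | $(\log K)/m+1/\sqrt m$ |
| Perturbation index, $\alpha=1/2$, $B\le m$ | $(\log K+\sqrt B)/m$ |
| Perturbation index, fixed $\alpha<1/2$ | $(\log K)/m$ |

## 5 Unknown within-subject covariance

Now let the pairs $(X_i,Y_i)$ be independent with $E(Y_i\mid X_i)=f(X_i)$, without assuming normality. Let $f_1,\dots,f_K$ be fixed candidates, for example fits obtained from other subjects. For fixed positive definite working covariances $V_i^0$, which may be wrong, put
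$$|u|_i^2=u^T(V_i^0)^{-1}u,\qquad\|h\|^2=\sum_iE|h(X_i)|_i^2.$$
When the norm is applied to an estimator, its weights are held fixed.

**Condition 1:** *There is a constant $M$ such that $|Y_i-f_k(X_i)|_i\le M$ almost surely for all $i$ and $k$.*

Select the smallest index minimizing $\sum_i|Y_i-f_k(X_i)|_i^2$. Form each resample by retaining every subject independently with probability $1/2$, and apply the same selection rule. Steps 3 and 4, with $\lambda=1/2$, define an estimator $\widehat f_{\alpha,B}$. The value of $M$ is not used.

**Theorem 5** *Under Condition 1, if $0\le\alpha\le1/2$ and $\delta>0$, then for an absolute constant $C$,*
$$E\|\widehat f_{\alpha,B}-f\|^2\le\min_k\|f_k-f\|^2+CM^2(\log K+1/\delta).$$

One half is again a boundary. A model selected on more than half of all resamples is selected on some resample and on its complement, and hence on the full sample. So for $K=2$, $\alpha=1/2$ and $B=\infty$, the procedure never combines.

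## 6 Concluding remarks

In the settings above, one can report a single model whenever it wins a clear majority of resamples and still attain the optimal order of regret. The majority needs a margin, and the resamples should preserve the lack of fit in the data.

These are statements about expected loss. They do not say that a stable model is true, and we have not optimized the constants. Condition 1 excludes Gaussian errors, and we do not claim a matching lower bound for Theorem 5. Choosing Gaussian mean and covariance models jointly from the same data remains to be treated.

## Appendix: Proofs of the theorems

We repeatedly use the following consequence of Jensen's inequality:
$$Ee^{tX_j}\le1\ \ (1\le j\le n),\ t>0\quad\Longrightarrow\quad E\max_jX_j\le t^{-1}\log n.\tag{2}$$
Put $Z_k=\langle\xi,\widehat\mu_k\rangle-p_k$ and $\Delta_{jk}^2=Ed_{jk}^2$. Then $EZ_k=0$, and expanding squares gives
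$$L_j-L_k=A_j(Y)-A_k(Y)+2(Z_j-Z_k).\tag{3}$$

The first lemma is a pairwise comparison of the kind used by Bellec (2018).

**Lemma 1.** *For $0<\gamma\le1$ there is a random variable $\Lambda=\Lambda(Y,g)\ge0$, with $E\Lambda\le C\gamma^{-1}\log K$, such that for all $j,k$:*

(a) $|Z_j-Z_k|\le\gamma d_{jk}^2+\Lambda$;

(b) $\Delta_{jk}^2\le2d_{jk}^2+\Lambda$;

(c) $L_{k^*}-L_k\le(\tau^2+2\gamma)d_{k^*k}^2+2\Lambda$.

*Proof.* Fix $j,k$, drop them from the notation, and put $H=H_j-H_k$. Its operator norm is at most one, and $\Delta^2=|H\mu|^2+\operatorname{tr}H^2$. Consider
$$W_1=Z_j-Z_k,\qquad W_2=d^2-\Delta^2,\qquad W_3=2\tau\langle g,HY\rangle+\tau^2(g^THg-\operatorname{tr}H).$$
Each has the form $v^Tx+x^T\Gamma x-\operatorname{tr}\Gamma$ in the standard normal vector $x=(\xi,g)$. Here $\Gamma$ is symmetric with operator norm at most 2, and $|v|^2+\operatorname{tr}\Gamma^2\le4\Delta^2$. Diagonalizing $\Gamma$ gives
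$$\log Ee^{tW_r}\le t^2(|v|^2+2\operatorname{tr}\Gamma^2)\le8t^2\Delta^2,\qquad |t|\le1/8.$$
By (2) with $t=\gamma/48$, the nonnegative variable
$$\Lambda_0=\max_{j,k,r}(|W_r|-\gamma\Delta^2/6)$$
has mean at most $48\gamma^{-1}\log(6K^2)$. The bound on $W_2$ gives $\Delta^2\le\frac65(d^2+\Lambda_0)$. With $\Lambda=4\Lambda_0$, we obtain (b) and
$$|W_1|+|W_2|+|W_3|\le\gamma d^2+\Lambda,$$
which includes (a).

Next,
$$A_j(Y+\tau g)-A_k(Y+\tau g)=A_j(Y)-A_k(Y)-W_3-\tau^2\operatorname{tr}H,$$
and the left side is nonpositive for $j=k^*$. Since $\operatorname{tr}(H_jH_k)\le p_k$, we have $\operatorname{tr}H\le\operatorname{tr}H^2\le d^2+|W_2|$. Now (3) gives (c). □

The next lemma is the reason that the threshold term is free of $K$. Its use of Gaussian smoothing is in the spirit of Ledoux (1994). For $0<\epsilon\le1/2$, define
$$\phi(u)=\min\{1,(u-\tfrac12)_+/\epsilon\}.$$
Gradients are taken in $Y$. Differentiating the Gaussian density gives
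$$\nabla\pi_k=\tau^{-1}E^*[g\,1\{k^*=k\}],\qquad|\nabla\pi_k|\le1/\tau.\tag{4}$$

**Lemma 2.** *We have $E\sum_k|\nabla\phi(\pi_k)|^2\le C/\epsilon$.*

*Proof.* Let $\rho=(1+\tau^2)^{-1/2}$ and $h_k(x)=1\{s(\mu+x/\rho)=k\}$. As a function of $\xi$,
$$\pi_k=Q_\rho h_k,\qquad\|h_k\|_2^2=q_k:=\Pr(k^*=k),\tag{5}$$
where the Ornstein–Uhlenbeck operator $Q_\rho$ multiplies Hermite components of degree $r$ by $\rho^r$.

Let $\mathcal N$ multiply these components by $r$. Since $\sum_kq_k=1$,
$$\sum_k\|\mathcal N\pi_k\|_2^2\le\sup_r r^2\rho^{2r}\le C.$$
At most one $\phi(\pi_k)$ is nonzero, so $\sum_k\phi(\pi_k)^2\le1$. Gaussian integration by parts and the Cauchy–Schwarz inequality now give
$$\epsilon\sum_kE|\nabla\phi(\pi_k)|^2=\sum_kE\langle\nabla\phi(\pi_k),\nabla\pi_k\rangle=\sum_kE\{\phi(\pi_k)\mathcal N\pi_k\}\le C.\qquad\square$$

**Proof of Theorem 1.** Let model $o$ attain $R_{\min}$. By (3), the regret of AIC is at most $2EZ_{\widehat k}$. Put
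$$U=\{\beta>\tfrac12-\epsilon\},\qquad G=E(D^21_U),\qquad\bar\mu=\sum_k\pi_k\widehat\mu_k.$$
Take $\gamma=\min\{\theta/12,(1-\tau^2)/4\}$ in Lemma 1. Constants in this proof may depend on $\gamma$.

*Step 1: preliminary bounds.* Suppose a probability vector $w(Y)$ satisfies $w_k\le4\pi_k$ and is the point mass at $\widehat k$ outside $U$. Lemma 1(a) gives
$$EZ_{\widehat k}\le E\sum_kw_kZ_k+4\gamma G+E\Lambda.\tag{6}$$
For a bounded Lipschitz function $v(Y)$, Stein's (1981) identity reads
$$E(vZ_k)=E\langle\nabla v,\widehat\mu_k\rangle.\tag{7}$$
Finally, (4) and a conditional application of (2) with $t=2\gamma\tau^2$ give
$$\sum_k\langle\nabla\pi_k,\widehat\mu_k\rangle=\tau^{-1}E^*\langle g,\widehat\mu_{k^*}-\widehat\mu_{\widehat k}\rangle\le\gamma D^2+\frac{\log K}{2\gamma\tau^2}.\tag{8}$$

*Step 2: the bound with $1/\epsilon$.* Let $\epsilon>0$ and define
$$\phi_k=\phi(\pi_k),\qquad\psi=1-\sum_k\phi_k,\qquad w_k=\phi_k+\psi\pi_k.$$
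These weights meet the requirements of (6), and $0\le\psi\le1_U$. By (7),
$$E\sum_kw_kZ_k=E\,\psi\sum_k\langle\nabla\pi_k,\widehat\mu_k\rangle+E\sum_k\langle\nabla\phi_k,\widehat\mu_k-\bar\mu\rangle.$$
By (8), the first term is at most $\gamma G+C\log K$.

Almost everywhere, $\nabla\phi_k\ne0$ requires $1/2<\pi_k<1/2+\epsilon$. This holds for at most one $k$. It implies that $U$ occurs, whether or not $k=\widehat k$. It also implies
$$|\widehat\mu_k-\bar\mu|^2\le2\sum_j\pi_j|\widehat\mu_j-\bar\mu|^2\le2D^2.$$
The second term is therefore at most $\gamma G+(2\gamma)^{-1}E\sum_k|\nabla\phi_k|^2$. Lemma 2 and (6) yield
$$EZ_{\widehat k}\le6\gamma G+C(\log K+1/\epsilon).$$

*Step 3: the bound with $\sqrt{R_{\min}}$.* Since $G$ increases with $\epsilon$, we may take $\epsilon=0$. Let $\bar k$ maximize $\pi_k$, with $\bar k=\widehat k$ when possible. Define
$$\psi=\min\{1,(2-4\pi_{\bar k})_+\},\qquad w_k=\psi\pi_k+(1-\psi)1\{k=\bar k\}.$$
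Again (6) applies and $\psi\le1_U$. As $EZ_o=0$,
$$E\sum_kw_kZ_k=E\,\psi\sum_k\pi_k(Z_k-Z_o)+E(1-\psi)(Z_{\bar k}-Z_o).\tag{9}$$
By (7), the first term equals
$$E\,\psi\sum_k\langle\nabla\pi_k,\widehat\mu_k\rangle+E\langle\nabla\psi,\bar\mu-\widehat\mu_o\rangle.$$
Since $|\nabla\psi|\le4/\tau$, this is at most $\gamma G+C\log K+CEd_{k^*o}$.

For the second term we use Gaussian hypercontractivity (Janson, 1997, Chapter 5). It states that $\|Q_\rho h\|_r\le\|h\|_2$ for $2\le r\le1+\rho^{-2}$, and implies $\|W\|_r\le(r-1)\|W\|_2$ for quadratic polynomials $W$ and $r\ge2$.

Take $r=2+\tau^2$. Note that $1-\psi\le16\pi_{\bar k}^2$ and $E(Z_k-Z_o)^2\le2\Delta_{ko}^2$. Hölder's inequality and (5) bound the second term in (9) by
$$16\sum_k\|\pi_k\|_r^2\,\|Z_k-Z_o\|_{r/\tau^2}\le C\sum_kq_k\Delta_{ko}=CE\Delta_{k^*o}.$$

With $d=d_{k^*o}$, the Cauchy–Schwarz inequality and Lemma 1(c) give
$$d^2-2d\sqrt{L_o}\le L_{k^*}-L_o\le\tfrac12(1+\tau^2)d^2+2\Lambda.$$
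Hence $d^2\le C(L_o+\Lambda)$. By Lemma 1(b), both $Ed_{k^*o}$ and $E\Delta_{k^*o}$ are at most $C\sqrt{R_{\min}+\log K}$. Thus
$$EZ_{\widehat k}\le5\gamma G+C(\log K+\sqrt{R_{\min}}).$$
Since $12\gamma\le\theta$, Steps 2 and 3 prove the theorem. □

**Proof of Theorem 2.** Write $d_b=d_{k_b\widehat k}$ and $\Lambda_b=\Lambda(Y,g_b)$. Lemma 1(c), with $\gamma=\lambda/4$, gives
$$L_{k_b}-L_{\widehat k}\le(1-3\lambda/2)d_b^2+2\Lambda_b.$$
The loss of $(1-\lambda)\widehat\mu_{\widehat k}+\lambda\widehat\mu_{k_b}$ equals
$$L_{\widehat k}+\lambda(L_{k_b}-L_{\widehat k})-\lambda(1-\lambda)d_b^2.$$
This is the identity behind the star algorithm of Audibert (2007). By convexity,
$$|\widetilde\mu-\mu|^2\le L_{\widehat k}+\frac1B\sum_b\Big(\Lambda_b-\frac{\lambda^2}2d_b^2\Big).\tag{10}$$

Let $T=\{\widehat\beta>\alpha\}$. For finite $B$, since $d_b=0$ unless $k_b\ne\widehat k$,
$$E^*(1_Td_b^2)=D^2\Pr\{1+\mathrm{Bin}(B-1,\beta)>\alpha B\}.\tag{11}$$
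We claim that this probability is at least an absolute constant $c_0>0$ whenever $\beta>\alpha':=1/2-\delta/8$.

By monotonicity, it suffices to consider $\beta=\alpha'\in[5/16,1/2]$. From (1),
$$\alpha B-1-(B-1)\alpha'\le\sqrt B/8-1/2\le\sqrt{B-1}/8.$$
The last quantity is at most one third of the binomial standard deviation. The Berry–Esseen theorem proves the claim for $B$ above an absolute constant. For smaller $B$, the probability is at least $(5/16)^{B-1}$. When $B=\infty$, we have $\alpha'\ge\alpha$, so $\beta>\alpha'$ implies $T$ directly.

In all cases, (10) gives
$$E|\widehat\mu_{\alpha,B}-\mu|^2\le EL_{\widehat k}-\frac{c_0\lambda^2}2E[D^21\{\beta>\alpha'\}]+C\log K.$$
Apply Theorem 1 with $\epsilon=\delta/8$ and $\theta=c_0\lambda^2/2$. □

**Proof of Theorem 3.** The upper bound is Theorem 2.

The $\log K$ lower bound is standard, and we include an argument. Use the zero model and $K-1$ coordinate axes, and put $t^2=4+\log(K-1)$. At $\mu=0$, we have $R_{\min}=0$. At $t$ times a coordinate vector, $R_{\min}=1$.

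The uniform mixture of these alternatives has a likelihood ratio, relative to $\mu=0$, with second moment at most $1+e^4<64$. Suppose an estimator has risk at most $t^2/1024$ at zero. By the Cauchy–Schwarz inequality, its expected norm under the mixture is at most $t/4$. Its average regret under the alternatives is then at least $9t^2/16-1\ge5t^2/16$. So every estimator has worst-case regret at least $c\log K$.

For the remaining term, take the two coordinate axes in $\mathbb R^2$ and
$$\mu=(a+1,a-1)/\sqrt2,\qquad a\ge1.$$
Then $R_{\min}=EL_1\le a^2$. The variables $S_\pm=(Y_1\pm Y_2)/\sqrt2$ are independent, with $S_+\sim N(a,1)$ and $S_-\sim N(1,1)$.

AIC selects model 2 when $S_+S_-<0$, which has probability at least $\Phi(-1)>0.15$. Since $L_2-L_1=2a+\xi_2^2-\xi_1^2$,
$$EL_{\widehat k}-R_{\min}\ge0.3a-1,\qquad L_{\widehat k}\le|\xi|^2+2a^2.\tag{12}$$
Losses are nonnegative, so any estimator equal to $\widehat\mu_{\widehat k}$ outside an event $T$ has regret at least
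$$0.3a-3-2a^2\Pr(T).\tag{13}$$

Put $F=2\Phi-1$. Direct calculation gives $\beta=1/2-x$, where
$$x=\tfrac12|F(S_-/\tau)F(S_+/\tau)|.$$
If $S_+\ge1$ and $x\le u$, then $F(|S_-|)\le3u$. Also $\Pr(|S_-|\le z)\le F(z)$ for $z\ge0$. Hence
$$\Pr(x\le u,\ S_+\ge1)\le3u.$$

Let $T=\{\widehat\beta>\alpha\}$. If $\delta=0$, this event is empty. Otherwise, Chebyshev's inequality gives $\Pr^*(T)\le\min(1,4\delta^2/x^2)$, and so
$$\Pr(T)\le\Phi(1-a)+\int_0^1\Pr(x\le2\delta/\sqrt v,\ S_+\ge1)\,dv\le\Phi(1-a)+12\delta.$$
Since $a^2\Phi(1-a)$ is bounded, (13) is at least $0.3a-24\delta a^2-C$.

Take $a=\min\{\sqrt R,1/(240\delta)\}$. If $a\ge1$, the regret is at least $0.2a-C$. If $a<1$, then $1/\delta<240$. In either case, combining this with the lower bound $c\log K$ proves the theorem. □

**Proof of Theorem 4.** Take $J$ independent copies of the preceding example, with $a^2=R/J$. The $2^J$ models each use one coordinate from every pair. Then $R_{\min}\le R$, and AIC acts separately on the pairs.

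In a given pair, the selected fit has one nonzero coordinate, of absolute value at least $|Y_1|\ge a/\sqrt2-|\xi_1|$. A model-based resample can reverse the choice only if
$$|\xi_1|+|g_1|+|g_2|\ge a/\sqrt2.$$
This has probability at most $6e^{-a^2/36}$. By the union bound and Markov's inequality, the index exceeds $\alpha$ with probability at most $6J\alpha^{-1}e^{-a^2/36}$, for every $B$.

Summing (12) over the pairs and arguing as for (13), the regret is at least
$$J(0.3a-3)-12J^2a^2\alpha^{-1}e^{-a^2/36}.$$
For large enough $C_0$, the assumption $a^2\ge C_0\log(eJ/\alpha)$ makes this at least $0.2Ja=0.2\sqrt{JR}$. □

**Proof of Theorem 5.** Rescale so that $M=1$. Put
$$\ell_{ik}=|Y_i-f_k(X_i)|_i^2,\qquad\zeta_{ik}=E\ell_{ik}-\ell_{ik},$$
and now write
$$Z_k=\sum_i\zeta_{ik},\qquad L_k=\|f_k-f\|^2,\qquad d_{jk}=\|f_j-f_k\|.$$
Let $\eta_i=1$ if subject $i$ is retained and $\eta_i=-1$ otherwise. Define $k^*,\pi,\beta,D,U$ and $G$ from this resampling. We have
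$$L_j-L_k=\sum_i(\ell_{ij}-\ell_{ik})+Z_j-Z_k,$$
so $EL_{\widehat k}-\min_kL_k\le EZ_{\widehat k}$.

*Step 1: pairwise bounds.* Condition 1 gives $\sum_iE(\ell_{ij}-\ell_{ik})^2\le4d_{jk}^2$. Consider the four sums
$$Z_j-Z_k,\qquad\sum_i\eta_i(\ell_{ij}-\ell_{ik}),\qquad\sum_i\eta_i(\zeta_{ij}-\zeta_{ik}),$$
$$\sum_i\{(\zeta_{ij}-\zeta_{ik})^2-E(\zeta_{ij}-\zeta_{ik})^2\}.$$
Each has independent centered terms bounded by 4, with total variance at most $16d_{jk}^2$. Its log moment generating function is thus at most $16t^2d_{jk}^2$ for $|t|\le1/4$.

By (2), for $0<\gamma\le1$ all four are bounded in absolute value by $\gamma d_{jk}^2+\Lambda$, simultaneously in $j,k$, with $E\Lambda\le C\gamma^{-1}\log K$. This gives Lemma 1(a). Since $k^*$ minimizes $\sum_i(1+\eta_i)\ell_{ik}$, it also gives Lemma 1(c) with $\tau=0$.

The proof of Theorem 2 therefore applies with $\lambda=1/2$, once we show that for $0<\epsilon\le1/2$,
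$$EZ_{\widehat k}\le65\gamma G+C\gamma^{-1}(\log K+1/\epsilon).\tag{14}$$

*Step 2: a substitute for Stein's identity.* Define
$$\chi_k=\phi(\pi_k),\qquad\phi_k=\min\{1,(3\chi_k-1)_+\},\qquad\psi=1-\sum_k\phi_k,\qquad w_k=\phi_k+\psi\pi_k.$$
Then (6) applies and $\psi\le1_U$.

A superscript $(i)$ denotes recomputation with subject $i$ replaced by an independent copy. Let $\pi_k^{-i}=\Pr^*(k^*=k\mid\eta_i=-1)$. This does not depend on subject $i$, and
$$\pi_k^{-i}\le2\pi_k,\qquad\pi_k-\pi_k^{-i}=E^*[\eta_i1\{k^*=k\}].$$
The weight $\phi_k^{(i)}+\psi^{(i)}\pi_k^{-i}$ is independent of the centered variable $\zeta_{ik}$. Subtracting it from $w_k$ gives
$$E\sum_kw_kZ_k=E\,\psi E^*\sum_i\eta_i\zeta_{ik^*}+E\sum_{i,k}(\phi_k-\phi_k^{(i)})u_{ik},\tag{15}$$
where $u_{ik}=\sum_j\pi_j^{-i}(\zeta_{ik}-\zeta_{ij})$ satisfies $|u_{ik}|\le2$.

In the first term we may subtract $\zeta_{i\widehat k}$ from $\zeta_{ik^*}$, because $E^*\eta_i=0$. By Step 1, that term is at most $\gamma G+E\Lambda$.

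For the second term, put $z_{ik}=\chi_k-\chi_k^{(i)}$, so that $|\phi_k-\phi_k^{(i)}|\le3|z_{ik}|$. If $\chi_k\in\{0,1\}$ and $\phi_k\ne\phi_k^{(i)}$, then $|z_{ik}|\ge1/3$. The summand is then at most $18z_{ik}^2$.

The case $0<\chi_k<1$ occurs for at most one $k$, and only on $U$. For that $k$ we have $\pi_k>1/2$, so
$$\sum_j\pi_jd_{jk}^2\le2D^2+2d_{k\widehat k}^2\le6D^2.$$
Jensen's inequality and the fourth sum in Step 1 give
$$\sum_iu_{ik}^2\le2\sum_j\pi_j(5d_{jk}^2+\Lambda)\le60D^2+2\Lambda.$$
Using $3|zu|\le\gamma u^2+9z^2/(4\gamma)$, the second term in (15) is at most
$$60\gamma G+2E\Lambda+C\gamma^{-1}E\sum_{i,k}z_{ik}^2.\tag{16}$$

*Step 3: a substitute for Lemma 2.* Let $E_i$ integrate out subject $i$, and put $\mathcal N=\sum_i(I-E_i)$. Since $\phi$ is nondecreasing and $1/\epsilon$-Lipschitz, exchangeability gives
$$\epsilon E\sum_{i,k}z_{ik}^2\le E\sum_{i,k}z_{ik}(\pi_k-\pi_k^{(i)})=2\sum_kE(\chi_k\mathcal N\pi_k).$$

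Use the orthogonal Hoeffding decomposition over sets $S$ of subjects. The operator $\mathcal N$ multiplies the component indexed by $S$ by $|S|$. For fixed $\eta$, the $S$-component of $h_k^\eta=1\{k^*=k\}$ vanishes unless all of $S$ is retained, an event of probability $2^{-|S|}$. As $\pi_k=E_\eta h_k^\eta$, the Cauchy–Schwarz inequality yields
$$\|\pi_{k,S}\|_2^2\le2^{-|S|}E_\eta\|h^\eta_{k,S}\|_2^2.$$
Summing over $S$ and $k$ gives
$$\sum_k\|\mathcal N\pi_k\|_2^2\le\max_{r\in\mathbb N}r^22^{-r}=9/8.$$
Together with $\sum_k\chi_k^2\le1$, this shows that $E\sum_{i,k}z_{ik}^2\le3/\epsilon$. Now (6), (15) and (16) prove (14). □

## References

1. Adrian, M., Soloff, J. A., and Willett, R. (2024). Stabilizing black-box model selection with the inflated argmax. arXiv:2410.18268.
2. Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems*, **20**.
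3. Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *The Annals of Statistics*, **46**, 30–59.
4. Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *The Annals of Statistics*, **24**, 2350–2383.
5. Buckland, S. T., Burnham, K. P., and Augustin, N. H. (1997). Model selection: an integral part of inference. *Biometrics*, **53**, 603–618.
6. Chen, C.-S., Zhu, J., and Chu, T. (2018). A generalized measure of uncertainty in geostatistical model selection. *Statistica Sinica*, **28**, 203–228.
7. Dai, D., Rigollet, P., Xia, L., and Zhang, T. (2014). Aggregation of affine estimators. *Electronic Journal of Statistics*, **8**, 302–327.
8. Gaïffas, S., and Lecué, G. (2011). Hyper-sparse optimal aggregation. *Journal of Machine Learning Research*, **12**, 1813–1833.
9. Høgsgaard, M. M., Rebeschini, P., and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.
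10. Huggins, J. H., and Miller, J. W. (2023). Reproducible model selection using bagged posteriors. *Bayesian Analysis*, **18**, 79–104.
11. Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
12. Juditsky, A., Rigollet, P., and Tsybakov, A. B. (2008). Learning by mirror averaging. *The Annals of Statistics*, **36**, 2183–2206.
13. Ledoux, M. (1994). A simple analytic proof of an inequality by P. Buser. *Proceedings of the American Mathematical Society*, **121**, 951–959.
14. Leung, G., and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, **52**, 3396–3410.
15. Liu, S., and Yang, Y. (2012). Combining models in longitudinal data analysis. *Annals of the Institute of Statistical Mathematics*, **64**, 233–254.
16. Nan, Y., and Yang, Y. (2014). Variable selection diagnostics measures for high-dimensional regression. *Journal of Computational and Graphical Statistics*, **23**, 636–656.
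17. Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
18. Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, **9**, 1135–1151.
19. Sun, Q., and Melikechi, O. (2026). Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.
20. Tibshirani, R. J., and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association*, **114**, 697–712.
21. Yuan, Z., and Yang, Y. (2005). Combining linear regression models: when and how? *Journal of the American Statistical Association*, **100**, 1202–1214.
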